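# The Exact Nyström Subsample Size for Adaptation to Unknown Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel regression under covariate shift with a source condition of known order $r$ on the kernel sections and of unknown order $\gamma\le 1/2$ on the regression function. A Nyström method that attains the minimax rate for all $\gamma$ simultaneously needs $n^{\max\{1/2+r,\,1/(1+2\gamma)\}-o(1)}$ landmarks on problems of smoothness $\gamma$, and a stopping rule attains this exponent. For every $\gamma$ this is polynomially more than is needed when $\gamma$ is known. For algorithms that request single entries of the kernel matrix, we prove that adaptation costs at least $n^{4/(3-2r)-o(1)}$ evaluations. In that model we find the exact exponent whenever $\gamma\ge 1/10$ or $r\le 1/4$.

## 1. Introduction

Our aim is to determine how large a Nyström subsample must be if the estimator is to converge at the minimax rate for every degree of misspecification at once.

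Myleiko, Solodky and Semenov [1] analyse importance-weighted Nyström regression when the regression function has low smoothness. Let $t^\gamma$ and $t^r$ be the index functions of the regression function and of the kernel sections, and put $\alpha=1-2r$. The parameter rule of [1] does not involve $\gamma$, a feature that goes back to [2]. With $n$ source points and $n$ target points, it uses about $n^{\alpha/(1+\alpha)}$ landmarks and gives squared error $n^{-2\gamma/(1+\alpha)}$.

The minimax order is $n^{-2\gamma/(2\gamma+\alpha)}$, which is smaller for $\gamma<1/2$ (see [3], [4], and [5] for covariate shift). If $\gamma$ is known, about $n^{\alpha/(2\gamma+\alpha)}$ landmarks suffice to reach it, as in the well-specified theory [6]. If $\gamma$ is unknown, validation over all its values reads almost the whole kernel matrix. One would hope to enlarge the subsample only when the labels call for it. We show exactly how far this is possible. The table gives the optimal exponents of $n$ on problems of smoothness $\gamma$.

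| | landmarks | kernel evaluations |
|---|---|---|
| $\gamma$ known | $\frac{\alpha}{2\gamma+\alpha}$ | $1+\frac{\alpha}{2\gamma+\alpha}$ |
| $\gamma$ unknown | $\max\{1-\frac\alpha2,\ \frac1{1+2\gamma}\}$ | $\max\{1+\frac{\alpha}{2\gamma+\alpha},\ \frac4{2+\alpha}\}$ |

In the corner $\gamma<\min\{\alpha/4,\,1/2-\alpha\}$, we prove the lower right entry only as a lower bound. Everywhere else the bounds match. As $r\to1/2$, the subsample needed for known $\gamma$ shrinks to $n^{o(1)}$, while the one needed for adaptation grows to $n^{1-o(1)}$.

Data-driven stopping rules for kernel methods are studied in [7], [8]. The closest lower bound is that of Blanchard, Hoffmann and Reiß [9] for sequential truncated SVD in a Gaussian sequence model. We borrow their idea of hiding a signal beyond the point where the algorithm stops. Their algorithms read coefficients in a fixed order, whereas ours choose which kernel values to read, and each value mixes all eigenfunctions. Lower bounds on kernel evaluations for a given regularization level are proved in [10], [11] with block-diagonal kernels; the first row of the table is of that kind. Kong and Valiant [12] use moment matching to show that estimating the explained variance in dimension $k$ needs nearly $k$ samples. One of our constructions also matches moments. Here, however, the sample is much larger than the dimension, and the obstruction is the number of adaptively chosen columns.

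Section 2 defines the model and Section 3 collects the tools. Sections 4 and 5 contain the lower and upper bounds. The longer proofs are in the two appendices.

## 2. Problem Settings

A *problem* consists of a compact subset $X$ of a Euclidean space, a continuous kernel $\mathsf K$ with RKHS $\mathcal H_{\mathsf K}$, marginals $\rho_S,\rho_T$, and a common conditional law of $y$ given $x$. We assume $|y|\le1$ and $\beta=d\rho_T/d\rho_S\le\beta_0$. Let $f$ be the regression function, $\mathsf K_x=\mathsf K(\cdot,x)$, and $J:\mathcal H_{\mathsf K}\to L_2(\rho_T)$ the inclusion. Put $T=J^*J$ and $L=JJ^*$. For functions, $\|\cdot\|$ is the norm of $L_2(\rho_T)$.

**Source conditions.** Fix $r\in(0,1/2)$ and $\alpha=1-2r$. For $\gamma\in(0,1/2]$, let $\mathcal P_\gamma$ be the class of problems with
$$
\mathsf K_x=T^r\mu_x,\quad \|\mu_x\|_{\mathsf K}\le1\quad(x\in X),\qquad f=L^\gamma\mu,\quad\|\mu\|\le1. \tag{2.1}
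$$
These are the power-type assumptions of [1], except that we do not exclude $f\in\mathcal H_{\mathsf K}$. They imply $\operatorname{tr}T^\alpha\le1$, hence $\|T\|\le1$, and
$$
\langle \mathsf K_x,(T+\lambda)^{-1}\mathsf K_x\rangle_{\mathsf K}\le\lambda^{-\alpha}. \tag{2.2}
$$

**Algorithms.** There are $n$ i.i.d. source pairs $(x_i,y_i)$ and $n$ i.i.d. target inputs $x'_j$. A randomized algorithm knows $r$, $\beta_0$, the labels and the weights $\beta(x_i)$. It accesses the inputs only through their $2n\times2n$ kernel matrix. Each request, and the decision to stop, may depend on everything seen so far. The algorithm returns arbitrary predictions $\hat y_1,\dots,\hat y_n$, and its error is
$$
\mathcal E_n(\gamma)=\sup_{\mathcal P_\gamma}\ \mathbb E\,\frac1n\sum_{j=1}^n\big(\hat y_j-f(x_j')\big)^2 .
$$
Let $Q_n(\gamma)$ be the supremum over $\mathcal P_\gamma$ of the expected number of entries requested. Arithmetic is not counted.

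**Nyström subsampling.** A *Nyström algorithm* requests whole columns, one for each landmark. Landmarks may be source or target points. Let $\nu_n(\gamma)$ be the supremum over $\mathcal P_\gamma$ of the expected number of columns requested.

**Adaptivity.** A sequence of algorithms is *adaptive* if
$$\mathcal E_n(\gamma)\le n^{-2\gamma/(2\gamma+\alpha)+o(1)}\quad\text{for every }\gamma\in(0,1/2].$$

## 3. Auxiliary statements

Throughout, $n$ is large, $N=2n$ and $\ell=\log n$. The constants $c,C>0$ depend only on $\beta_0$ and on fixed exponents. A *Gaussian matrix* has independent standard normal entries. For a set $E$ of index pairs, $M_E$ is the matrix $M$ with all entries outside $E$ set to zero. We use three known facts.

**(F1)** ([13], Corollary 5.35 and a union bound.) Let $A$ be a Gaussian matrix with at most $CN$ rows and with $k$ columns. Let $\varepsilon\le1/2$ and $\varepsilon^2k\ge Cd\ell$. With probability at least $1-2e^{-c\varepsilon^2k}$, every submatrix $A_S$ of at most $d$ rows satisfies $\|A_SA_S^\top-kI\|\le\varepsilon k$.

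**(F2)** (Operator Bernstein inequality [14].) Let $\phi_1,\dots,\phi_\nu$ be i.i.d. in a separable Hilbert space, with $\|\phi_i\|^2\le D$, $D\ge1$ and $\mathbb E\,\phi_i\otimes\phi_i\preceq I$. Then $\nu^{-1}\sum\phi_i\otimes\phi_i$ is within $1/4$ of its mean in operator norm, except with probability $CDe^{-c\nu/D}$.

**(F3)** (Brascamp–Lieb [15].) Under a density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succeq I/2$, every function $\phi$ satisfies $\operatorname{Var}\phi\le2\operatorname{Lip}(\phi)^2$.

In the next two lemmas $1\le d\le n$, $k=\lceil d\ell^4\rceil$ and $k'=\lceil d\ell^2\rceil$.

**Lemma 3.1.** *Let $A,B$ be independent Gaussian matrices with the same number of rows, at most $N$, and with $k_1\in[k/2,k]$ and $k_2\in[k'/2,k']$ columns. With probability at least $1-e^{-cd\ell^2}$,*
$$\|A^\top\Omega B\|_F^2\ge c\,kk'\ell^{-1}\|\Omega\|_F^2$$
*for all $\Omega$ with at most $d$ nonzero entries in each row and each column and at most $2d^2$ in total.*

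A *procedure* is a deterministic rule that reads parts of a symmetric $N\times N$ matrix, each request depending on the earlier answers. Its *transcript* is the list of requests and answers. Call it *$(d,R)$-limited* if, on every input:

- the set $E$ of unordered pairs it reads has at most $R$ elements;
- on stopping it names a set $H$ of at most $d$ indices such that the graph $F$ of pairs in $E$ avoiding $H$ has at most $d^2$ edges and all degrees at most $d$.

**Lemma 3.2.** *Let $A,U\in\mathbb R^{N\times k}$, $B\in\mathbb R^{N\times k'}$ and $W\in\mathbb R^{k\times k'}$ be independent Gaussian matrices, and put*
$$
G=UU^\top+\mathcal LW,\qquad \mathcal LW=\frac{AWB^\top+BW^\top A^\top}{4\sqrt k}.
$$
*Let $\sigma,\sigma'\in[-1,1]^N$, $R\ge d^2$ and $\kappa:=Rt^2/d=o(1)$. Then, uniformly over $(d,R)$-limited procedures that know $A$ and $B$, the transcripts on $G+t\sigma\sigma^\top$ and on $G+t\sigma'\sigma'^\top$ are $o(1)$ apart in total variation.*

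For the last lemma, split $\mathbb R^{2mk}$ into $2m$ blocks of length $k$, and let $e_j$ be the first unit vector of block $j$. With $\mathcal A$ the adjacency matrix of the path on $2m$ vertices, put
$$
\Sigma=I-\tfrac14\mathcal A\otimes I_k,\qquad \eta_\theta=\sqrt t\,(e_1+\theta e_{2m}),\quad\theta=\pm1. \tag{3.1}
$$

**Lemma 3.3.** *Fix $\tau\in(0,1)$ and an integer $m>6/\tau$. Let $1\le d\le n$ and $dn^\tau\le k\le n^2$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^{2mk}$, let $\sigma\in\mathbb R^N$, and put*
$$G^\theta_{ij}=g_i^\top\Sigma g_j+\sigma_jg_i^\top\eta_\theta+\sigma_ig_j^\top\eta_\theta .$$
*Uniformly over $\sigma$, $t$ and procedures that read at most $d$ columns, the transcripts on $G^+$ and $G^-$ are $o(1)$ apart in total variation.*

Appendix A proves Lemmas 3.1–3.3.

## 4. Lower bounds

All problems in this section have $\rho_S=\rho_T$.

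### 4.1 The case of known smoothness

The following argument is in the spirit of [10], [11].

**Proposition 4.1.** *Every algorithm satisfies $\mathcal E_n(\gamma)\ge c\,(1+Q_n(\gamma)/n)^{-2\gamma/\alpha}$.*

*Proof.* Let $D$ be the least positive multiple of $4$ with $Q_n(\gamma)\le nD/32$. Take the uniform law on $D$ points and $\mathsf K(x,x')=D^{1-1/\alpha}\mathbf 1_{x=x'}$. Let $y=f(x)=\pm D^{-\gamma/\alpha}$, each sign on half of the points. Then $T=D^{-1/\alpha}I$ and (2.1) holds.

Fix $j$, the random seed, and all inputs except $x_j'$. Consider the fictitious run in which every off-diagonal request involving $x_j'$ is answered by $0$. Let $S$ be the set of positions of the other points in the first $D/4$ such requests, and let $\Omega_j$ be the event that there are no further ones. Both are independent of $x_j'$. If $x'_j\notin S$, the real run coincides with the fictitious one until a further such request is made.

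Hence the expected number of requests involving $x_j'$ is at least $\frac34\cdot\frac D4\,\mathbb P(\Omega_j^c)$. Summing over $j$ gives $n^{-1}\sum_j\mathbb P(\Omega_j^c)\le1/3$. On $\Omega_j$, with probability at least $1/4$, we have $x_j'\notin S$ and $\hat y_jf(x'_j)\le0$. Therefore $\mathcal E_n(\gamma)\ge D^{-2\gamma/\alpha}/6$. ∎

**Remark 1.** With $n^{\alpha/(1+\alpha)}$ landmarks this bound is $cn^{-2\gamma/(1+\alpha)}$. So, up to logarithms, the rate in [1] is the best possible for the subsample size used there.

### 4.2 The case of unknown smoothness

A *Gaussian model* is a centred Gaussian pair $(x,\sigma)\in\mathbb R^p\times\mathbb R$ with $\operatorname{Var}\sigma=1$ and $\|\operatorname{Cov}x-I\|=o(1)$, together with
$$
y=y_0\sigma,\qquad \mathsf K(x,x')=\lambda_0\,x^\top Mx',\qquad 0\prec M\preceq2I,\qquad\lambda_0=c_0k^{-1/\alpha}.
$$
Here $n^c\le k\le p\le Ck$, $y_0\le1/(2\ell)$, and $c_0$ is a small constant. Write $\sigma=\langle v,x\rangle+\xi$ with $\xi$ independent of $x$.

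The *truncation* of the model is obtained by conditioning on $|x|^2\le2p$, $|\langle v,x\rangle|\le\ell$ and $|\xi|\le\ell$. This changes the law of $N$ samples by $o(1)$ in total variation. After truncation we have $|y|\le1$, $f(x)=y_0\langle v,x\rangle$ and $I/2\preceq\mathbb E\,xx^\top\preceq2I$.

The nonzero eigenvalues $\lambda_i$ of $L$ are at most $4\lambda_0$, and the eigenfunctions $\varphi_i$ are orthonormal linear functions. Hence
$$\|T^{-r}\mathsf K_x\|_{\mathsf K}^2=\sum_i\lambda_i^\alpha\varphi_i(x)^2\le(4\lambda_0)^\alpha\,4p\le1,$$
which is the first condition in (2.1). For the second, Hölder's inequality gives
$$
\|L^{-\gamma}f\|^2\le\|f\|^{2-4\gamma}\|f\|_{\mathsf K}^{4\gamma}\le Cy_0^2|v|^{2-4\gamma}\big(v^\top M^{-1}v/\lambda_0\big)^{2\gamma}. \tag{4.1}
$$

Call the model *easy* if $|v|=o(1)$. Call it *$t$-hard* if $\sigma$ is the last coordinate of $x$ and $M=\operatorname{diag}(M',t)$. We attach a value $\sigma$ to each of the $N$ sample points; those of the target points are not shown to the algorithm.

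**Lemma 4.2.** *Fix $\gamma'\in(0,1/2]$ and let $y_0=c(\lambda_0t)^{\gamma'}$ with $c$ small. Take an easy model whose truncation lies in $\mathcal P_\gamma$, and a $t$-hard model; the matrices $M$ may be random. Abort the algorithm when it would exceed a budget $b$, where its expected cost on $\mathcal P_\gamma$ is $o(b)$. Suppose the joint laws of $(\sigma_i)_{i\le N}$ and the outcome differ by $o(1)$ in total variation between the two models. Then $\mathcal E_n(\gamma')\ge c(\lambda_0t)^{2\gamma'}$.*

*Proof.* In the easy model the algorithm is aborted with probability $o(1)$, by Markov's inequality. Consider a target point, with values $\sigma,\xi$ and prediction $\hat y$. The pair formed by $\hat y$ and the input is independent of $\xi$, and $\operatorname{Var}\xi\to1$. So, with probability at least $0.6-o(1)$, the algorithm finishes and $|\hat y-y_0\sigma|>y_0/2$.

The same then holds in the hard model and in its truncation. There $f=y_0\sigma$, and the problem lies in $\mathcal P_{\gamma'}$ by (4.1). ∎

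**Theorem 4.3.** *Let $\gamma\in(0,1/2]$. Every adaptive algorithm satisfies*
$$Q_n(\gamma)\ge n^{\max\{1+\frac{\alpha}{2\gamma+\alpha},\ \frac4{2+\alpha}\}-o(1)},$$
*and every adaptive Nyström algorithm satisfies*
$$\nu_n(\gamma)\ge n^{\max\{1-\frac\alpha2,\ \frac1{1+2\gamma}\}-o(1)}.$$

*Proof.* The exponent $1+\alpha/(2\gamma+\alpha)$ follows from Proposition 4.1. Suppose one of the other three bounds fails by a factor $n^{-5\tau}$ along a subsequence, where $\tau>0$ is small. In each case we verify the hypotheses of Lemma 4.2 with a hard model for which
$$\lambda_0t\ge n^{-(1-\tau)/\alpha}. \tag{4.2}$$
This gives $\mathcal E_n(\gamma')\ge cn^{-2\gamma'(1-\tau)/\alpha}$ for every $\gamma'$. For small $\gamma'$ that contradicts adaptivity.

*The exponents $1-\alpha/2$ and $4/(2+\alpha)$.* Here the easy labels are pure noise. In the notation of Lemma 3.2, let $x=(a,b,u,s)\in\mathbb R^{k+k'+k+1}$ be standard Gaussian and
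$$
x^\top Mx'=\langle a,a'\rangle+\langle b,b'\rangle+\langle u,u'\rangle+\frac{a^\top Wb'+a'^\top Wb}{4\sqrt k}+t\,ss'.
$$
We condition $W$ on $\|W\|\le3\sqrt k$. This event has probability $1-o(1)$ and ensures $0\prec M\preceq 2I$. In the easy model $\sigma$ is independent of $x$, so $f=0$. In the hard model $\sigma=s$.

After dividing by $\lambda_0$ and subtracting $AA^\top+BB^\top$, the two kernel matrices are $G+tss^\top$ and $G+t\sigma\sigma^\top$. Condition on the seed and on the vectors $s,\sigma$, whose entries are at most $\ell$ in modulus with probability $1-o(1)$. Lemma 3.2 then applies with $t\ell^2$ in place of $t$, as follows.

- For a Nyström algorithm take $d=\lceil n^{1-\alpha/2-2\tau}\rceil$, a budget of $d$ columns, and $t=n^{-1/2}\ell^{-3}$. With $H$ the set of columns read, the procedure is $(d,Nd)$-limited.
- For a general algorithm take $d=\lceil n^{2/(2+\alpha)-2\tau}\rceil$, a budget of $d^2/2$ entries, and $t=d^{-1/2}\ell^{-3}$. With $H$ the set of indices occurring in more than $d$ requested pairs, the procedure is $(d,d^2)$-limited.

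In both cases $\kappa\le2\ell^{-2}$, and (4.2) holds.

*The exponent $1/(1+2\gamma)$.* Here the easy labels carry a weak signal of smoothness $\gamma$. Take a budget of $d=\lceil n^{1/(1+2\gamma)-3\tau}\rceil$ columns, $k=\lceil dn^\tau\rceil$, and $t=\lambda_0^{2\gamma}$ in (3.1). Put $w_\theta=\Sigma^{-1}\eta_\theta$. The Neumann series for $\Sigma^{-1}$ has nonnegative entries and connects the first block to the last. Therefore
$$\eta_\theta^\top\Sigma^{-1}\eta_\theta=t(c_1+\theta c_2),$$
where $c_1,c_2>0$ depend only on $m$. With $g$ standard Gaussian and independent of $\sigma$, define
$$
\text{easy: } x=g+\sigma w_+,\ M=\Sigma;\qquad\text{hard: } x=(g+\sigma w_-,\ \sigma),\ M=\operatorname{diag}(\Sigma,\,2c_2t).
$$
In the easy model $v=w_+/(1+|w_+|^2)$, so $|v|^2\le Ct$. By (4.1), $\|L^{-\gamma}f\|^2\le Cy_0^2\,t\lambda_0^{-2\gamma}\le1$. The second model is $2c_2t$-hard, and $2c_2t\lambda_0\ge ck^{-(1+2\gamma)/\alpha}$ gives (4.2).

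The two kernel matrices equal $\lambda_0\big(G^\pm+t(c_1+c_2)\sigma\sigma^\top\big)$, with the same second term. Conditionally on $\sigma$ and the seed, Lemma 3.3 applies. ∎

## 5. An adaptive Nyström method

### 5.1 The method

Keep each source pair with probability $\beta(x_i)/\beta_0$, as in [16]. Except with probability $e^{-cn}$, this gives at least $n/(2\beta_0)$ i.i.d. labelled target pairs; if it does not, return $0$. Let $\bar n$ be the largest power of two not exceeding $n/\ell^8$. The method uses $O(\bar n\ell^7)$ of the retained pairs.

For each *level* $D=1,2,4,\dots,\bar n$, put $\lambda_D=D^{-1/\alpha}$ and $S_D=T+\lambda_D$. The landmarks are the first $\lceil D\ell^2\rceil$ points of one reserved sequence. Let $V_D$ be the span of their kernel sections and $P_D$ the orthogonal projection onto it; these spaces are nested. Let $\hat S_D$ be $S_D$ with $T$ replaced by its empirical version on the landmarks. By (2.2) and (F2), except with probability $e^{-c\ell^2}$,
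$$\tfrac34S_D\preceq\hat S_D\preceq\tfrac54S_D\quad\text{for all }D. \tag{5.1}$$

Let $h_D$ minimize $\|f-h\|^2+\lambda_D\|h\|_{\mathsf K}^2$ over $V_D$, and put $h_{1/2}=0$. Define
$$
w_D=(I-P_D)J^*(f-h_D),\qquad a_D=\lambda_D\|h_D\|_{\mathsf K}^2,\qquad b_D=\|w_D\|_{\mathsf K}^2/\lambda_D .
$$
The next lemma shows that $a_D$ controls the change from one level to the next, while $a_D+b_D$ controls what all finer levels can gain.

**Lemma 5.1.** *On (5.1), every problem in $\mathcal P_\gamma$ satisfies, for all levels $D$ and all $\lambda>0$,*
$$\|f-h_D\|^2+a_D+b_D\le C\lambda_D^{2\gamma}, \tag{5.2}$$
$$\|S_D^{1/2}(h_D-h_{D/2})\|_{\mathsf K}^2\le Ca_D, \tag{5.3}$$
$$\|f-h_D\|^2\le C\lambda^{2\gamma}+C(\lambda_D/\lambda)(a_D+b_D). \tag{5.4}$$

A *run of size $s\ge D$* at level $D$ starts from $h=0$ and performs $\lceil3\ell\rceil$ steps
$$
h\leftarrow h+\hat S_D^{-1}\Big(P_D\operatorname{avg}\big[(y-h(x))\mathsf K_x\big]-\lambda_Dh\Big).
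$$
Each average is over a fresh batch of $\lceil s\ell^3\rceil$ pairs. Preconditioning by the landmarks is taken from [17]. The run returns the last iterate $\hat h$ and, from one more batch,
$$\hat w=(I-P_D)\operatorname{avg}\big[(y-\hat h(x))\mathsf K_x\big].$$

The *column version* of the method uses $s_D=\bar n$. The *entry version* uses $s_D=\max\{D,\bar n/\sqrt D\}$. Define two statistics, each as the median of $\lceil\ell^2\rceil$ independent repetitions:

- $\hat a_D$ is the median of $\lambda_D\langle\hat h',\hat h''\rangle_{\mathsf K}$, from two independent runs of size $s_D$;
- $\hat b_D$ is the median of $\langle\hat w',\hat w''\rangle_{\mathsf K}/\lambda_D$, from independent runs of sizes $D$ and $s_D$.

Every kernel value needed here involves a landmark or a point of a run of size $D$. Thus level $D$ costs at most $D\ell^C$ columns, or $Ds_D\ell^C$ entries. With maxima over levels $D'\le D$, put
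$$
\hat\Phi_D=\max\{1,\sqrt{D'}\,\hat a_{D'}\},\qquad \bar a_D=2\hat a_D+\frac{\hat\Phi_D\sqrt D}{s_D},\qquad
\bar b_D=2\hat b_D+\frac{\max\{1,D'\bar a_{D'}\}}{D}+\frac{\hat\Phi_D}{\sqrt{s_D}} .
$$

**Proposition 5.2.** *For a problem in $\mathcal P_\gamma$, condition on landmarks satisfying (5.1). A run of size $s$ has $\mathbb E\|\hat h-h_D\|^2\le CD/s$. Moreover, except with probability $e^{-c\ell^2}$, all levels satisfy*
$$
a_D\le\bar a_D\le C\big(\lambda_D^{2\gamma}+\sqrt D/s_D\big),\qquad b_D\le\bar b_D\le C\big(\lambda_D^{2\gamma}+D^{-1}+s_D^{-1/2}\big).
$$

Lemma 5.1 and Proposition 5.2 are proved in Appendix B. The method has three steps; the second is a form of Lepski's balancing principle [18].

1. Process the levels in increasing order. Stop at the first level $\hat k$ with $\bar a_{\hat k}+\bar b_{\hat k}\le(\hat k/\bar n)^{1/\alpha}$, or at $\hat k=\bar n$.
2. Let $\hat D\le\hat k$ be the least level such that $\bar a_D\le\ell D/\bar n$ for all $\hat D<D\le\hat k$.
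3. Make a fresh run of size $\bar n$ at level $\hat D$, and return $\hat h(x_j')$ clipped to $[-1,1]$.

### 5.2 Main result

**Theorem 5.3.** *For every $\gamma\in(0,1/2]$, both versions satisfy $\mathcal E_n(\gamma)\le\ell^Cn^{-2\gamma/(2\gamma+\alpha)}$. The column version and the entry version satisfy, respectively,*
$$
\nu_n(\gamma)\le\ell^Cn^{\max\{1-\frac\alpha2,\ \frac1{1+2\gamma}\}},\qquad
Q_n(\gamma)\le\ell^Cn^{\max\{1+\frac\alpha{2\gamma+\alpha},\ \frac4{2+\alpha},\ \frac2{1+2\gamma}\}} .
$$

*Proof.* The exceptional events have probability at most $e^{-c\ell^2}$. On them the error is at most $4$ and the cost at most $4n^2$, so they can be ignored.

*Error.* Let $D_*\asymp\bar n^{\alpha/(2\gamma+\alpha)}$ be the least level with $\lambda_{D_*}^{2\gamma}\le D_*/\bar n$. In both versions $\sqrt D/s_D\le D/\bar n$. Hence $\bar a_D\le CD/\bar n$ for $D\ge D_*$, and so $\hat D\le D_1:=\min\{D_*,\hat k\}$. By (5.3) and step 2,
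$$\|h_{\hat D}-h_{D_1}\|\le C\sum_{\hat D<D\le D_1}\sqrt{\ell D/\bar n}\le C\sqrt{\ell D_*/\bar n}.$$
If $D_1=D_*$, then (5.2) gives $\|f-h_{D_1}\|^2\le CD_*/\bar n$. Otherwise $\hat k<D_*\le\bar n$, so the inequality in step 1 holds. Then (5.4) with $\lambda=\lambda_{D_*}$ gives
$$\|f-h_{\hat k}\|^2\le CD_*/\bar n+C(D_*/\bar n)^{1/\alpha}\le CD_*/\bar n .$$
The last run adds at most $CD_*/\bar n$, and clipping does not increase the error. The target inputs are independent of $\hat h$, so the error bound follows.

*Cost.* By Proposition 5.2, step 1 stops no later than the first level with
$$(D/\bar n)^{1/\alpha}\ge C\big(D^{-2\gamma/\alpha}+D^{-1}+s_D^{-1/2}\big).$$
Note that $\frac1{1+\alpha}\le1-\frac\alpha2\le\frac2{2+\alpha}$. In the column version this gives $\hat k\le Cn^{\max\{1-\alpha/2,\,1/(1+2\gamma)\}}$, and at most $\hat k\ell^C$ columns are read.

In the entry version $\hat k\le Ck_*$, where $k_*=n^{\max\{2/(2+\alpha),\,1/(1+2\gamma)\}}$. Step 1 costs at most $\ell^C(k_*^2+n\sqrt{k_*})$ entries, and $n\sqrt{k_*}\le k_*^2$ because $k_*\ge n^{2/3}$. Step 3 costs at most $\ell^CnD_*$. ∎

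**Corollary 5.4.** *For all $r$ and $\gamma$, the least subsample size of an adaptive Nyström algorithm on $\mathcal P_\gamma$ is*
$$n^{\max\{\frac12+r,\ \frac1{1+2\gamma}\}+o(1)} .$$
*If $\gamma\ge\min\{\alpha/4,\,1/2-\alpha\}$, and in particular if $\gamma\ge1/10$ or $r\le1/4$, the least number of kernel evaluations of an adaptive algorithm is*
$$n^{\max\{1+\frac\alpha{2\gamma+\alpha},\ \frac4{3-2r}\}+o(1)} .$$

*Proof.* Combine Theorems 4.3 and 5.3. The exponent $2/(1+2\gamma)$ is at most $4/(2+\alpha)$ when $\gamma\ge\alpha/4$, and at most $1+\alpha/(2\gamma+\alpha)$ when $\gamma\ge1/2-\alpha$. ∎

**Remark 2.** For known $\gamma$, reading whole columns is optimal by Proposition 4.1. For unknown $\gamma$ it never is. Each of the three entry exponents in Theorem 5.3 is strictly smaller than $1+\max\{1-\alpha/2,\,1/(1+2\gamma)\}$.

## 6. Conclusions

The rate in [1] is optimal for its subsample size, which is below $\sqrt n$. It can be improved to the minimax rate for all $\gamma$ at once, and Corollary 5.4 gives the exact price in landmarks. At least $n^{1/2+r-o(1)}$ of them are then needed even when the labels are pure noise.

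The lower bounds are worst-case over kernels satisfying (2.1) and accessed by evaluation; a particular known kernel may be cheaper. The exact number of single evaluations remains open for $\gamma<\min\{\alpha/4,\,1/2-\alpha\}$.

## Appendix A. Proof of Auxiliary Statements

**Proof of Lemma 3.1.** Divide $A$ and $B$ by $\sqrt{k_1}$ and $\sqrt{k_2}$, and work on the event (F1) for both, with $\varepsilon=1/2$. Let $\|\Omega\|_F=1$. We must show $\|A^\top\Omega B\|_F^2\ge c/\ell$.

The rows of $\Omega$ are $d$-sparse, so $\|\Omega B\|_F^2\ge1/2$. Hence the ordered singular values $s_i$ of $\Omega B$ satisfy $ms_m^2\ge c/\ell$ for some $m\le k_2$. Let the columns of $Z$ be the first $m$ right singular vectors, each divided by its singular value. Then $O=\Omega BZ$ has orthonormal columns and $\|Z\|^2\le C\ell m$.

We sparsify $\Omega$ by Maurey's method [19]. Let $\Omega_j$ be its $j$-th column, with $d_j$ nonzero entries. Let $b_j$ be the $j$-th row of $B$ and $z_j=Z^\top b_j$, so that $O=\sum_j\Omega_jz_j^\top$. Independently keep each column with probability
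$$p_j=\min\{1,\ C_0|z_j|^2/m+1/d\},$$
and divide each kept column by $p_j$. Call the result $\tilde\Omega$, and put $\tilde O=\tilde\Omega BZ$. Then
$$\mathbb E\|O-\tilde O\|_F^2=\sum_j(p_j^{-1}-1)|\Omega_j|^2|z_j|^2\le m/C_0 .$$
The columns are $d$-sparse, so likewise $\mathbb E\|A^\top(O-\tilde O)\|_F^2\le2m/C_0$.

Sort the $d_j$ in decreasing order and split them into groups of $d$. The group maxima sum to at most $3d$, so (F1) gives $\|\sum_jd_jb_jb_j^\top\|\le5d$. The expected number of nonzero entries of $\tilde\Omega$ is therefore at most $5C_0d\|Z\|_F^2/m+2d\le C\ell md$.

For large $C_0$, Markov's inequality yields a realization with at most $C\ell md$ nonzero entries and with both $\|O-\tilde O\|_F$ and $\|A^\top(O-\tilde O)\|_F$ at most $\sqrt m/10$. The entries of $\tilde\Omega$ and $Z$ are at most $n$ in modulus, and $\|A\|,\|B\|\le\sqrt{2N}$. After rounding these entries to multiples of $n^{-10}$, both errors are at most $\sqrt m/8$. In particular, $\tilde O$ has at least $m/2$ singular values not less than $1/2$.

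For each $m$ there are at most $\exp(Cmd\ell^3)$ rounded pairs $(\tilde\Omega,Z)$. Fix $B$ and a pair whose $\tilde O$ has the singular value property. Then $4k_1\|A^\top\tilde O\|_F^2$ dominates a $\chi^2$ variable with at least $k_1m/2$ degrees of freedom. So $\|A^\top\tilde O\|_F\ge\sqrt m/4$, except with probability $\exp(-cmd\ell^4)$. A union bound over $m$ and all pairs gives $\|A^\top O\|_F\ge\sqrt m/8$ for every $\Omega$. Finally,
$$\|A^\top\Omega B\|_F\ge\|A^\top O\|_F/\|Z\|\ge c/\sqrt\ell.\qquad∎$$

**Proof of Lemma 3.2.** We move $(U,W)$ in two opposite directions so that the first-order terms cancel, as in Pfister's proof of the Mermin–Wagner theorem [20].

*Step 1: a right inverse.* For each $H$ with $|H|\le d$, project the rows of $A$ outside $H$ onto the orthogonal complement of the rows in $H$, and do the same for $B$. Call the results $\bar A,\bar B$. Given $A_H,B_H$, these are Gaussian matrices in the complementary subspaces. By a union bound, with probability $1-o(1)$ Lemma 3.1 holds for all $H$, and (F1) holds for $A,B$ with $\varepsilon=1/2$. Fix such $A,B$.

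Let $\mathcal X_H=\{X:A_HX=0,\ XB_H^\top=0\}$. For $X\in\mathcal X_H$, the matrix $\mathcal LX$ vanishes in the rows and columns indexed by $H$. For symmetric $\Omega$ supported on $F$,
$$\langle\mathcal LX,\Omega\rangle=\langle X,\bar A^\top\Omega\bar B\rangle/(2\sqrt k).$$
So the adjoint of $X\mapsto(\mathcal LX)_F$ is bounded below by $c\sqrt{k'/\ell}\ge\sqrt d$. Hence, for each $(E,H)$, there is a linear map $\mathcal R$ from symmetric matrices to $\mathcal X_H$ with
$$(\mathcal L\mathcal RM)_F=M_F,\qquad\|\mathcal RM\|_F^2\le\|M_F\|_F^2/d. \tag{A.1}$$

*Step 2: change of variables.* Put $M^0=\frac t2(\sigma\sigma^\top+\sigma'\sigma'^\top)$ and $\Delta=\frac t2(\sigma\sigma^\top-\sigma'\sigma'^\top)$. Run the procedure on $G+M^0$. Let $\pi$ be the density of $\omega=(U,W)$.

Let $M$ be a fixed matrix and $\mathcal B$ a set of transcripts. Suppose that, for each $(E,H)$ occurring in $\mathcal B$, there is a volume-preserving bijection $\Phi_{E,H}$ with $G\circ\Phi_{E,H}=G+M$ on $E$. The matrices $G(\omega)+M^0$ and $G(\Phi_{E,H}\omega)+M^0-M$ agree on $E$. So the run on one ends with $(E,H)$ exactly when the run on the other does, and then the transcripts agree. Put $\Lambda=\pi(\Phi_{E,H}\omega)/\pi(\omega)$, where $(E,H)$ is produced by the run. Summing over $(E,H)$ gives
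$$\mathbb E[\Lambda\mathbf 1_{\mathcal B}]=\mathbb P\big(\text{the transcript on }G+M^0-M\text{ lies in }\mathcal B\big). \tag{A.2}$$

*Step 3: maps for $M=\pm\Delta$.* Fix $(E,H)$. We correct the entries inside $H$ first, then those between $H$ and its complement, and finally those in $F$.

Let $z=A_H^+\sigma_H$ and $z'=B_H^+\sigma_H$, where $+$ denotes the pseudoinverse, and put $p=Az$, $q=Bz'$. Then $p=q=\sigma$ on $H$, $|z|^2\le2d/k$ and $|z'|^2\le2d/k'$. The matrix $X_\sigma=2\sqrt k\,zz'^\top$ satisfies $\|X_\sigma\|_F^2\le d$ and $\mathcal LX_\sigma=\frac12(pq^\top+qp^\top)$.

By (F1), the squares of any $d$ coordinates of $p$ sum to at most $3d$. Thus $\sum_i(p_i^2-3)_+\le3d$, and the terms with $i\in H$ vanish. The same holds for $q$. Indices outside $H$ have degree at most $2d$ in $E$, so
$$\sum_{(i,j)\in E}p_i^2q_j^2\le C(R+d^2)\le CR.$$
Put $X_1=\frac t2(X_\sigma-X_{\sigma'})$ and $\Delta'=(\Delta-\mathcal LX_1)_E$. Then $\Delta'$ vanishes on $H\times H$, $\|X_1\|_F^2\le\kappa$ and $\|\Delta'\|_F^2\le C\kappa d$.

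Let $V$ have rows $v_i=U_H^+(\Delta'_{hi})_{h\in H}$ for $i\notin H$, and zero rows in $H$. Define
$$X_2=\mathcal R(\Delta'-UV^\top-VU^\top),\qquad X_3=\mathcal R(VV^\top),$$
$$\Phi^\pm(U,W)=\big(U\pm V,\ W\pm(X_1+X_2)-X_3\big).$$
By construction $G\circ\Phi^\pm=G\pm\Delta$ on $E$. Each map translates the rows of $U$ outside $H$ by a function of $U_H$, and translates $W$ by a function of $U$. It is therefore a volume-preserving bijection. The corresponding ratios satisfy
$$\log\sqrt{\Lambda^+\Lambda^-}=-\tfrac12\big(\|V\|_F^2+\|X_1+X_2\|_F^2+\|X_3\|_F^2\big)+\langle W,X_3\rangle. \tag{A.3}$$
On the event (F1) for $U$, we have $\|V\|_F^2\le C\kappa d/k\le C\kappa\ell^{-4}$ and $\|(UV^\top)_F\|_F^2\le2k\|V\|_F^2\le C\kappa d$. By (A.1), the bracket in (A.3) is at most $C\kappa$.

*Step 4: the term $\langle W,X_3\rangle$.* Let $\mathcal S$ be the symmetric matrix supported on $F$ with $\langle\mathcal S,M\rangle=\langle W,\mathcal RM\rangle$. Fix $H_0$ and nonempty sets $I,I'$ disjoint from it, with $|I|\le|I'|$. For $M=\frac12(\mathbf 1_I\mathbf 1_{I'}^\top+\mathbf 1_{I'}\mathbf 1_I^\top)$, (A.1) gives
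$$\|\mathcal RM\|_F^2\le v:=|I|\min\{d,|I'|\}/d.$$
Apply (A.2) to the maps $W\mapsto W-\theta\mathcal RM$, with $\theta\in\mathbb R$, and to the transcripts with $H=H_0$. This gives
$$\mathbb E\big[\mathbf 1_{H=H_0}\,e^{\theta\langle\mathcal S,M\rangle}\big]\le e^{\theta^2v/2}.$$
Hence $\mathbb P(H=H_0,\ |\langle\mathcal S,M\rangle|>\sqrt{2vx})\le2e^{-x}$. Take $x=C\ell(d+|I'|)$ and sum over $H_0,I,I'$. With probability $1-o(1)$,
$$|\mathbf 1_I^\top\mathcal S\mathbf 1_{I'}|\le C\sqrt{\ell\,|I||I'|}\quad\text{for all }I,I'.$$
As in [21], this bounds the operator norm. A nonnegative vector $u$ equals $\int_0^\infty\mathbf 1_{\{u>s\}}\,ds$. With $u_{(i)}$ its coordinates in decreasing order,
$$\int_0^\infty|\{u>s\}|^{1/2}ds\le\sum_i u_{(i)}/\sqrt i\le C\sqrt\ell\,|u|.$$
Splitting vectors by sign gives $\|\mathcal S\|\le C\ell^{3/2}$. Therefore $|\langle W,X_3\rangle|\le\|\mathcal S\|\,\|V\|_F^2\le\kappa$.

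*Step 5: conclusion.* We have shown that $\mathbb E\sqrt{\Lambda^+\Lambda^-}\ge1-o(1)$. By (A.2), the numbers $p_\pm=\mathbb E[\Lambda^\pm\mathbf 1_{\mathcal B}]$ are the probabilities of $\mathcal B$ for the two matrices in the lemma. The Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt{\Lambda^+\Lambda^-}\le\sqrt{p_+p_-}+\sqrt{(1-p_+)(1-p_-)}\le\sqrt{1-(p_+-p_-)^2}.$$
So $p_+-p_-=o(1)$, uniformly in $\mathcal B$. ∎

**Proof of Lemma 3.3.** We may assume that exactly $d$ columns are read. Fix a set $H$ of $d$ indices.

*Step 1: a sufficient statistic.* Let $Z_j$ be the $d\times k$ matrix formed by the $j$-th blocks of $g_h$, $h\in H$, and let $\xi_j$ be its first column. Put
$$\Gamma=(Z_iZ_j^\top)_{|i-j|\le2},\qquad\zeta_j=(\xi_{2j-1},\xi_{2j}),\quad j=1,\dots,m .$$
Given $(g_h)_{h\in H}$, the rows $(G^\theta_{ih})_{h\in H}$ with $i\notin H$ are independent Gaussian vectors. Their means are $\sigma_ig_h^\top\eta_\theta$, and their covariances are $\langle\Sigma g_h+\sigma_h\eta_\theta,\ \Sigma g_{h'}+\sigma_{h'}\eta_\theta\rangle$. These quantities and the $H\times H$ block of $G^\theta$ are functions of $(\Gamma,\zeta_1,\theta\zeta_m)$, and the functions do not depend on $\theta$.

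Put $\varepsilon=n^{-\tau/3}$. For a set $S$ of two or three consecutive blocks, let $\Gamma_S$ be the Gram matrix of the rows of $Z_j$, $j\in S$. Let $\mathcal G_H$ be the event that $\|\Gamma_S-kI\|\le\varepsilon k$ for all such $S$ and $|\zeta_j|^2\le\varepsilon k$ for all $j$. By (F1) and the Gaussian tail bound, with probability $1-o(1)$ the event $\mathcal G_H$ holds for all $H$ at once.

*Step 2: the density.* The band $\Gamma'=(Z_iZ_j^\top-\xi_i\xi_j^\top)_{|i-j|\le2}$ is independent of $\xi$ and comes from a Wishart matrix with $k-1$ degrees of freedom. By rotation invariance, the conditional law of the part of $\Gamma'$ added by block $j$, given the earlier blocks, depends only on $\Gamma'_{\{j-2,j-1\}}$. So the density of $\Gamma'$ is the product of the Wishart densities of consecutive triples, divided by those of the pairs in which neighbouring triples overlap (compare [22]).

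Each of these densities is proportional to $\det(\Gamma'_S)^{(k-2-|S|d)/2}e^{-\operatorname{tr}\Gamma_S'/2}$, and
$$\det\Gamma_S'=(1-\xi_S^\top\Gamma_S^{-1}\xi_S)\det\Gamma_S .$$
Each block occurs once more among the triples than among the pairs. Hence the dependence of the exponential factors on $\xi$ cancels the Gaussian density of $\xi$. On $\mathcal G_H$, the density of $(\Gamma,\xi)$ is thus $c(\Gamma)e^{-\Psi(\xi)}$, where
$$
\Psi=\sum_{\text{triples}}\psi_S-\sum_{\text{pairs}}\psi_S,\qquad\psi_S=-\frac{k-2-|S|d}{2}\log\big(1-\xi_S^\top\Gamma_S^{-1}\xi_S\big).
$$
On $\mathcal G_H$, the Hessian of $\psi_S$ in $\xi_S$ is $I+O(\varepsilon)$. Therefore $\|\nabla^2\Psi-I\|\le C\varepsilon$. Moreover, $\Psi$ is even, and each of its terms involves at most two consecutive $\zeta_j$.

*Step 3: decay of correlations.* Let $\mathcal Z(\zeta_1,\zeta_m)$ be the integral of $e^{-\Psi}$ over the balls $|\zeta_j|^2\le\varepsilon k$, $1<j<m$. Fix $\zeta_m$. Under the normalized integrand, $\zeta_1,\dots,\zeta_{m-1}$ is a Markov chain.

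Let $\phi_{m-1}$ be the derivative of $-\Psi$ with respect to $\zeta_m$ in a unit direction. It is a $C\varepsilon$-Lipschitz function of $\zeta_{m-1}$. Define recursively $\phi_j(\zeta_j)=\mathbb E[\phi_{j+1}(\zeta_{j+1})\mid\zeta_j]$. Then $\phi_1$ is the corresponding derivative of $\log\mathcal Z$. For a unit direction $u$ of $\zeta_j$,
$$\partial_u\phi_j=-\operatorname{Cov}\big(\phi_{j+1},\ \partial_u\Psi\mid\zeta_1,\dots,\zeta_j\big).$$
The function $\partial_u\Psi$ is $C\varepsilon$-Lipschitz in $\zeta_{j+1}$. So (F3) gives $\operatorname{Lip}(\phi_j)\le C\varepsilon\operatorname{Lip}(\phi_{j+1})$. Hence the mixed derivatives of $\log\mathcal Z$ in unit directions are at most $(C\varepsilon)^{m-1}$.

Since $\mathcal Z(-\zeta_1,-\zeta_m)=\mathcal Z(\zeta_1,\zeta_m)$,
$$
2\left|\log\frac{\mathcal Z(\zeta_1,\zeta_m)}{\mathcal Z(\zeta_1,-\zeta_m)}\right|=\left|\int_{-1}^1\!\int_{-1}^1\partial_a\partial_b\log\mathcal Z(a\zeta_1,b\zeta_m)\,da\,db\right|\le Ck\varepsilon^m=o(1).
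$$

*Step 4: adaptive choice of columns.* By Step 3, the laws of $(\Gamma,\zeta_1,\theta\zeta_m)$ restricted to $\mathcal G_H$ agree for $\theta=\pm1$ up to a factor $1+o(1)$. The event that the procedure reads exactly the columns $H$, with transcript in $\mathcal B$, depends only on those columns. By Step 1,
$$\mathbb P_+(\mathcal G_H,\ \text{reads }H,\ \mathcal B)\le(1+o(1))\,\mathbb P_-(\text{reads }H,\ \mathcal B).$$
Summing over $H$ gives $\mathbb P_+(\mathcal B)\le\mathbb P_-(\mathcal B)+o(1)$ for every $\mathcal B$. ∎

## Appendix B. Proof of Lemma 5.1 and Proposition 5.2

We drop the index $D$ where possible and write $\|u\|_S=\|S^{1/2}u\|_{\mathsf K}$. A function orthogonal to $V_D$ vanishes at the landmarks, so (5.1) gives
$$\|S^{1/2}(I-P)\|^2\le\tfrac43\lambda_D. \tag{B.1}$$

**Proof of Lemma 5.1.** The function $f_\lambda=(T+\lambda)^{-1}J^*f$ satisfies
$$\|f-f_\lambda\|^2+\lambda\|f_\lambda\|_{\mathsf K}^2=\lambda\langle f,(L+\lambda)^{-1}f\rangle\le\lambda^{2\gamma}.$$
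Compare $h_D$ with $Pf_{\lambda_D}$ and use (B.1). This bounds the first two terms of (5.2). Also by (B.1), $b_D\le\frac43\|f-h_D\|^2$.

For $D=1$, (5.3) follows from $\|T\|\le1$. For $D\ge2$, mark level $D/2$ by a prime and put $u=h_D-h_{D/2}$. The optimality conditions give $\langle S'u,v\rangle_{\mathsf K}=(\lambda'-\lambda_D)\langle h_D,v\rangle_{\mathsf K}$ for $v\in V_{D/2}$. Since $u=P'u+(I-P')h_D$, (B.1) gives
$$\|u\|_{S'}^2=(\lambda'-\lambda_D)\langle h_D,P'u\rangle_{\mathsf K}+\langle S'u,(I-P')h_D\rangle_{\mathsf K}\le3\sqrt{\lambda'}\,\|h_D\|_{\mathsf K}\|u\|_{S'} .$$
As $S\preceq S'$ and $\lambda'=2^{1/\alpha}\lambda_D$, this proves (5.3).

Let $g=f-h_D$. Optimality means $PJ^*g=\lambda_Dh_D$. Hence $\langle g,h_D\rangle\ge0$ and $\|J^*g\|_{\mathsf K}^2=\lambda_D(a_D+b_D)$. Therefore
$$\|g\|^2\le\langle g,f-f_\lambda\rangle+\langle J^*g,f_\lambda\rangle_{\mathsf K}\le\lambda^\gamma\Big(\|g\|+\sqrt{\lambda_D(a_D+b_D)/\lambda}\Big),$$
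which gives (5.4). ∎

**Proof of Proposition 5.2.** Here $\|\cdot\|_p$ is the $L_p$ norm of a function or the Schatten norm of an operator.

*Step 1: the size of $h_D$.* With maxima over levels $D'\le D$, put $\Phi_D=\max\{1,\sqrt{D'}a_{D'}\}$ and $\Theta_D=\max\{1,D'a_{D'}\}$. By (2.2), $\|u\|_\infty^2\le D\|u\|_S^2$, and so $\|u\|_4^2\le\sqrt D\|u\|_S^2$. Telescoping with (5.3) gives
$$\|h_D\|_4^2\le C\ell^2\Phi_D,\qquad\|h_D\|_\infty^2\le C\ell^2\Theta_D. \tag{B.2}$$
Also $\|h_D\|_S^2=\langle f,h_D\rangle$, so $\|h_D\|_2\le\|h_D\|_S\le1$.

*Step 2: the error of a run.* Put $\phi=S^{-1/2}\mathsf K_x$. Then $\|\phi\|_{\mathsf K}^2\le D$ and $\mathbb E\,\phi\otimes\phi\preceq I$. For $p\in\{1,2,\infty\}$, any function $\psi$ and any operator $M$ satisfy
$$\|\mathbb E\,\psi\,\phi\otimes\phi\|_p\le D^{1/p}\|\psi\|_p,\qquad\|\langle\phi,M\phi\rangle\|_p\le D^{1-1/p}\|M\|_p. \tag{B.3}$$
The first inequality is immediate for $p=1,\infty$. For $p=2$, take an independent copy and use
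$$\mathbb E\,\psi\psi'\langle\phi,\phi'\rangle^2\le\mathbb E\,\psi^2\langle\phi,\phi'\rangle^2\le D\,\mathbb E\psi^2.$$
The second inequality follows from the first by duality.

For an iterate $h$, put $e=S^{1/2}(h-h_D)$ and $M=\mathbb E\,e\otimes e$. One step maps $e$ to $(I-G)e+G\zeta$. Here $G=S^{1/2}P\hat S^{-1}PS^{1/2}$, and $\zeta$ is the batch average of $(y-h(x))\phi$, centred conditionally on $h$. By (5.1), the spectrum of $G$ on $S^{1/2}V_D$ lies in $[4/5,4/3]$. Further,
$$\mathbb E\,\zeta\otimes\zeta\preceq\frac2{s\ell^3}\,\mathbb E\Big[\big((y-h_D(x))^2+\langle\phi,M\phi\rangle\big)\,\phi\otimes\phi\Big].$$
By (B.3) and $s\ge D$, the next second moment $M^+$ satisfies
$$\|M^+\|_p\le\tfrac13\|M\|_p+\frac{CD^{1/p}}{s\ell^3}\big(1+\|h_D\|_{2p}^2\big).$$
Initially $\|M\|_p\le1$. So after the last step
$$\|M\|_p\le\frac{CD^{1/p}}{s\ell^3}\big(1+\|h_D\|_{2p}^2\big). \tag{B.4}$$
The case $p=1$ is the first claim of the proposition.

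With $\zeta$ now taken from the additional batch,
$$\sqrt{\lambda_D}\,(\hat h-h_D)=\sqrt{\lambda_D}\,S^{-1/2}e,\qquad\frac{\hat w-w_D}{\sqrt{\lambda_D}}=\frac{(I-P)S^{1/2}}{\sqrt{\lambda_D}}(\zeta-e).$$
By (B.1), the second moments of these two errors also obey (B.4). By (B.2), they have Hilbert–Schmidt norm at most $C\Phi_D\sqrt D/(s\ell)$ and operator norm at most $C\Theta_D/(s\ell)$.

*Step 3: the statistics.* Let $z$ be a fixed vector, and let $\epsilon',\epsilon''$ be independent with second moments $M',M''$. Then
$$\mathbb E\big(\langle z+\epsilon',z+\epsilon''\rangle-\|z\|^2\big)^2\le3\|z\|^2\big(\|M'\|_\infty+\|M''\|_\infty\big)+3\|M'\|_2\|M''\|_2 .$$
Apply Chebyshev's inequality and take medians. For $\hat a_D$, bound the operator norms by the Hilbert–Schmidt norms. Except with probability $e^{-c\ell^2}$, all levels satisfy
$$
|\hat a_D-a_D|\le\frac14\Big(a_D+\frac{\Phi_D\sqrt D}{s_D}\Big),\qquad|\hat b_D-b_D|\le\frac14\Big(b_D+\frac{\Theta_D}D+\frac{\Phi_D}{\sqrt{s_D}}\Big).
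$$
Since $s_D\ge D$, the first bound gives $\frac12\Phi_D\le\hat\Phi_D\le\frac32\Phi_D$. Hence $\bar a_D\ge a_D$ at all levels, and then $\bar b_D\ge b_D$.

A power of $D'$ is largest at an endpoint of $[1,D]$. So (5.2) gives $\Phi_D\le C(1+\sqrt D\lambda_D^{2\gamma})$, and therefore $\bar a_D\le C(\lambda_D^{2\gamma}+\sqrt D/s_D)$. In both versions $D^{3/2}/s_D$ is increasing, so
$$D^{-1}\max\{1,D'\bar a_{D'}\}\le C\big(D^{-1}+\lambda_D^{2\gamma}+\sqrt D/s_D\big).$$
Together with (5.2) and $\sqrt D/s_D\le s_D^{-1/2}$, this gives the upper bound for $\bar b_D$. ∎

## References

[1] H. Myleiko, S. Solodky, V. Semenov. Convergence analysis of Nyström subsampling in covariate shift adaptation for misspecified case. arXiv:2606.22259, 2026.

[2] S. Lu, P. Mathé, S. Pereverzyev Jr. Analysis of regularized Nyström subsampling for regression functions of low smoothness. *Anal. Appl.* 17 (2019).

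[3] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7 (2007).

[4] I. Steinwart, D. Hush, C. Scovel. Optimal rates for regularized least squares regression. *COLT*, 2009.

[5] R.-R. Liu, Z.-C. Guo. Spectral algorithms in misspecified regression: convergence under covariate shift. arXiv:2509.05106, 2025.

[6] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.

[7] A. Celisse, M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *J. Mach. Learn. Res.* 22 (2021).

[8] C. Wang, Z. Chen, Y. Wang. Adaptive regularization for random features: a neighboring early-stopping rule with oracle-rate guarantees. arXiv:2608.25513, 2026.

[9] G. Blanchard, M. Hoffmann, M. Reiß. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 12 (2018).

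[10] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.

[11] M. Fernandez, D. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

[12] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.

[13] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge Univ. Press, 2012.

[14] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127 (2017).

[15] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22 (1976).

[16] B. Zadrozny, J. Langford, N. Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.

[17] A. Rudi, L. Carratino, L. Rosasco. FALKON: an optimal large scale kernel method. *NIPS*, 2017.

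[18] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990).

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79 (1981).

[21] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26 (2006).

[22] A. P. Dawid, S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21 (1993).
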